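# Midpoint Bisection Is Nearly Instance-Optimal for Bernstein Box Certificates in Randomly Perturbed Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that plans by polynomial optimization needs a solver that can quickly prove optimality or infeasibility. The Parallel Constrained Bernstein Algorithm (PCBA) of Kousik, Zhang, Zhao, and Vasudevan builds such proofs with a simple rule: it halves every box in every direction and never raises the degree. However, its analysis gives only upper bounds, so it does not say how much a better rule could save. This paper proves a problem-by-problem lower bound for all certificates that bound the cost and each constraint separately by Bernstein coefficients on axis-parallel boxes. The boxes and the degree elevation are arbitrary.

Take any problem with an explicit ball constraint, fix a cut-off level below its optimal value, and apply a small random linear change of variables. With probability at least $1-\eta$, the longest list held by PCBA is at most a constant times the size of the smallest certificate. The constant depends only on the dimension, degree, number of constraints, perturbation size, and $\eta$. For almost every such change of variables, the work of PCBA at a level $\epsilon$ below the optimum is optimal among these certificates up to a factor $O(\log(1/\epsilon))$. This extends to PCBA's own adaptive cut-off under regularity conditions at the minimizers. Examples show that the perturbation, the logarithm, and a polynomial dependence on the number of constraints are all necessary.

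## I. Introduction

A Bernstein algorithm solves a Polynomial Optimization Problem (POP) by covering the domain with boxes. On each box, Bernstein coefficients show that a constraint is violated or that the cost cannot be much better than the best known value. The designer chooses which direction to cut, where to cut, and whether to sharpen the bounds by degree elevation.

Kousik et al. [1] use cyclic midpoint bisection without degree elevation, and show that the resulting algorithm, PCBA, can plan robot trajectories in real time. They bound its iteration count and, under nondegeneracy assumptions, its memory. They leave better time and space bounds as future work.

This paper asks how much can be gained by changing those three choices. On some problems the gain is a power of the tolerance. We show that, for a fixed dimension, degree, and number of constraints, such gains depend on alignment with the coordinate axes. Once the axes are slightly perturbed, bisection certifies a given level almost as cheaply as a cover designed with full knowledge of the problem.

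### A. Related Work

*1) Bernstein Algorithms:* PCBA extends the method of Nataraj and Arounassalame [2]. Rules for selecting the subdivision direction are studied in [3], [4]. Other methods strengthen the test on each box, for example by linear programming [5] or by allowing some negative coefficients [6]. Our lower bound does not cover those tests.

*2) Counting Boxes:* Work on the cluster problem estimates how many boxes of a given width remain near a minimizer [7]–[9]. The closest work in technique is by Burr, Gao, and Tsigaridas [10]. They bound the size of a subdivision from above by integrating a power of the inverse distance to a complex variety, and they give examples on which their worst-case bounds are tight. We take from that line of work the use of complex zeros to measure difficulty. Our main theorem is a converse that applies to each problem and to every competing cover.

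*3) Instance-wise Lower Bounds:* For black-box Lipschitz optimization, the cost of certifying an individual function was determined up to a logarithm by Bachoc, Cesari, and Gerchinovitz [11], and Zhao [12] removed the logarithm. These proofs hide a better optimum between query points. That argument is unavailable when the solver knows the polynomials. We use a random perturbation instead, in the spirit of smoothed analysis [13].

### B. Contributions and Paper Organization

This paper makes three contributions. First, we introduce a volume that bounds the list length of fixed-level PCBA from above. In randomly perturbed coordinates, the same volume bounds every certificate from below (§IV-B). No nondegeneracy is assumed. Second, we make the comparison uniform in the tolerance for almost every perturbation, and extend it to the adaptive cut-off under regularity conditions (§IV-C). Third, we show by examples which losses are unavoidable (§V).

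§II gives notation, §III defines the algorithms being compared, and §VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

This section sets up POPs, changes of variables, and the Bernstein form.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^l$ or $\mathbb C^l$, $e_j$ for the coordinate vectors, and $\mathcal B_R(x)$ for a closed real ball. A *box* $\mathbf y=\prod_j[\underline y_j,\overline y_j]$ is always axis-parallel. The domain is $\mathbf u=[-\frac12,\frac12]^l$.

### B. Polynomial Optimization Problems

We consider
$$\min_{x\in\mathbf u}\ p(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,\alpha,\tag{P}$$
where all polynomials have total degree at most $d\ge2$. An equality is written as two inequalities. The optimal value is $p^*$, with $p^*=+\infty$ if (P) is infeasible.

**Assumption 1.** The last constraint is $g_\alpha(x)=x_1^2+\dots+x_l^2-\frac1{64}$.

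This holds throughout. Any POP on a box can be put in this form: shrink the box into $\mathcal B_{1/8}(0)$, list its faces as constraints, and add $g_\alpha$.

A *level* is a real number $t<p^*$. Given a level, set $f_0=p-t$ and $f_i=g_i$ for $i\ge1$. At every real point, some $f_i$ is positive.

**Definition 2.** Fix $0<\sigma\le1/(2l)$. A *frame* is a matrix $A$ with columns $a_j\in\mathcal B_\sigma(e_j)$. In a *random frame*, the columns are independent and uniform on these balls. The problem $(\mathrm P_A)$ is obtained by substituting $x=Ay$, with $y\in\mathbf u$.

Since $\|A-I\|\le\sigma\sqrt l\le\frac12$, the singular values of $A$ lie in $[\frac12,\frac32]$. Hence $\mathcal B_{1/4}(0)\subset A\mathbf u$, and $(\mathrm P_A)$ also has optimal value $p^*$.

### C. Bernstein Form

Let $f$ have degree at most $D_j$ in its $j$th variable. Its *patch* $B_f(\mathbf y)$ of multi-degree $D$ is the array of its coefficients in the tensor-product Bernstein basis on $\mathbf y$. We use these standard facts (see [1, §II]):

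- The values of $f$ on $\mathbf y$ lie in $[\min B_f(\mathbf y),\max B_f(\mathbf y)]$, and subdivision can only shrink this interval.
- For fixed $f$ and $D$, on cubes of side $h$ in $\mathbf u$, the endpoints of the interval are within $O(h^2)$ of the extreme values of $f$.

The next two lemmas connect patches with complex zeros. The first is a multivariate form of the classical one-circle theorem. Let $\Delta(\mathbf y)\subset\mathbb C^l$ be the product of the closed discs whose diameters are the sides of $\mathbf y$.

**Lemma 3.** *Every number in $[\min B_f(\mathbf y),\max B_f(\mathbf y)]$ is a value of $f$ on $\Delta(\mathbf y)$.*

*Proof.* Let $F$ be the polar form of $f$. It has a block of $D_j$ arguments for variable $j$, is symmetric and multi-affine in each block, and equals $f$ when the arguments within each block coincide. The Bernstein coefficients are values of $F$ with all arguments at endpoints of the sides [14]. By connectedness, $F$ takes every intermediate value as its arguments range over the sides.

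The Grace–Walsh–Szegő theorem [15] says that any value of a symmetric multi-affine polynomial at points of a closed disc is also attained with all arguments equal to one point of that disc. Apply it to each block in turn. ∎

**Lemma 4.** *Let $q$ be a univariate polynomial of degree at most $d$ whose Bernstein coefficients of degree $D\ge1$ on an interval are positive. Let $y$ be a point of the interval at distance $\delta$ from the nearer endpoint. Then every complex zero $z$ of $q$ satisfies $|z-y|\ge\delta/(100\sqrt{dD})$.*

Estimates of this kind belong to the theory of the Lorentz degree [16], [17]. We claim no novelty for either lemma, but prove Lemma 4 in the Appendix for completeness.

## III. PCBA and Bernstein Certificates

This section describes PCBA and the certificates against which it is measured.

### A. Algorithm Summary

PCBA starts from the list $\mathcal L_0=\{\mathbf u\}$. Iteration $n$ bisects every item in every direction, producing cubes of side $2^{-n}$. Patches use the multi-degree of the polynomial itself. An item is

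- *infeasible* if $\min B_{g_i}>0$ for some $i$;
- *feasible* if $\max B_{g_i}\le0$ for all $i$;
- *suboptimal* if $\min B_p>p_{\rm up}$, where $p_{\rm up}$ is the least $\max B_p$ over feasible items, or $+\infty$ if there are none.

Infeasible and suboptimal items are removed, leaving $\mathcal L_n$. Let $p_{\rm lo}$ be the least $\min B_p$ on $\mathcal L_n$. The algorithm stops when the list is empty or $p_{\rm up}-p_{\rm lo}\le\epsilon$. We impose no other tolerances or caps. The implementation in [1] also tests items between the $l$ bisections of an iteration, and our proofs apply to that order too.

The *work* is the number of boxes generated. It is at most $2^{l+1}\sum_n|\mathcal L_n|$.

**Definition 5.** *PCBA at level $t$* removes an item when $\min B_{f_i}>0$ for some $i\in\{0,\dots,\alpha\}$, and runs until its list is empty. Let $N_A(t)=\max_n|\mathcal L_n|$ for this run on $(\mathrm P_A)$.

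This is exactly PCBA on the infeasible problem obtained by adding the constraint $p\le t$. It measures the cost of proving a bound, apart from the cost of finding a good feasible point.

### B. Certificates

**Definition 6.** A *certificate* for $(\mathrm P_A)$ at level $t$ is a finite cover of $\mathbf u$ by boxes. Each box carries an index $i$ and a multi-degree $D$ with all $D_j\ge1$, such that the corresponding patch of $f_i\circ A$ is strictly positive. The *weight* of the certificate is
$$\sum_{\text{boxes}}\ \prod_{j=1}^l\sqrt{D_j/d}.$$
Let $W_A(t)$ be the infimum of the weights of all certificates.

Without degree elevation, the weight is at most the number of boxes. With elevation, each box weighs at most the square root of its number of coefficients. A lower bound on weight is therefore stronger than the same bound on the number of coefficients computed.

**Remark 7.** Suppose a method holds an upper bound $\hat p\ge p^*$ and finishes with a cover by boxes. Suppose that each box has either a positive constraint patch or $\min B_p\ge\hat p-\epsilon$. Then the cover is a certificate at level $p^*-2\epsilon$. The cut directions, cut points, search order, and source of $\hat p$ do not matter, and the boxes may overlap. Methods that combine several polynomials in one test, or discard boxes by optimality conditions, are outside this model.

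## IV. Complexity Analysis

In this section, we compare $N_A(t)$ with $W_A(t)$ through a quantity that does not depend on the frame. Lemma 10 and Theorems 11, 13, and 14 are proved in the Appendix.

### A. The Tube

**Definition 8.** The *tube* $T_t(r)$ is the set of $x\in\mathbb R^l$ such that every $f_i$ with $f_i(x)>0$ has a complex zero within distance $r$ of $x$. Define
$$\Lambda(t)=1+\sup_{0<r\le1/10}r^{-l}\operatorname{vol}T_t(r).$$

For $r\le1/10$ the tube lies in $\mathcal B_{1/4}(0)$. Indeed, if $g_\alpha(z)=0$ and $\|z-x\|\le r$, then $\|\operatorname{Re}z\|^2=\frac1{64}+\|\operatorname{Im}z\|^2$, so
$$\|x\|^2\le2\|\operatorname{Re}z\|^2+2\|x-\operatorname{Re}z\|^2\le\tfrac1{32}+2r^2<\tfrac1{16}.$$
On this ball $\max_if_i$ has a positive minimum. The tube is therefore empty for small $r$, and $\Lambda(t)$ is finite.

### B. Fixed Level

**Theorem 9.** *For every frame and every level, $N_A(t)\le(20\sqrt l)^l\,\Lambda(t)$.*

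*Proof.* Let $h=2^{-n}$ and $r=2\sqrt l\,h$. If $r>1/10$, then $|\mathcal L_n|\le h^{-l}\le(20\sqrt l)^l$.

Otherwise, take $y\in\mathbf y\in\mathcal L_n$ and an index $i$ with $f_i(Ay)>0$. The patch of $f_i\circ A$ has a positive entry. It also has a nonpositive entry, because $\mathbf y$ was kept. By Lemma 3, $f_i\circ A$ vanishes somewhere on $\Delta(\mathbf y)$, hence within $\sqrt l\,h$ of $y$. Thus $A\mathbf y\subset T_t(r)$. Comparing volumes gives $|\mathcal L_n|(h/2)^l\le r^l\Lambda(t)$. ∎

For the converse, Lemma 4 only excludes zeros along the edge directions of a box. The next lemma shows that a random direction detects a nearby zero, with a constant independent of the degree.

**Lemma 10.** *Let $f$ be a real polynomial and $x\in\mathbb R^l$. Suppose $f(x)\ne0$ and $f$ has a complex zero within distance $r$ of $x$. Let $\rho(v)$ be the least modulus of a zero of $z\mapsto f(x+zv)$, or $\infty$ if there is none. If $v$ is uniform on a real ball of radius $\sigma$, then for all $\tau>0$,*
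$$\Pr[\rho(v)>\tau]\le\frac{8lr}{\sigma\tau}.$$

**Theorem 11 (Lower Bound).** *Fix (P), a level $t$, and $\eta\in(0,1)$. Let $\mu=2(\alpha+1)/\eta$. With probability at least $1-\eta$ over a random frame,*
$$W_A(t)\ \ge\ \frac{c_l\,(\sigma/d)^l}{\mu\,(\ln\mu)^{2l-2}}\ \Lambda(t),$$
*where $c_l>0$ depends only on $l$.*

The certificate may be chosen after the frame is known. The proof shows that most tube points can be covered only by the corners of certificate boxes, so a large box covers little more of the tube than a small one.

**Corollary 12 (Instance Optimality).** *In the setting of Theorem 11, with probability at least $1-\eta$,*
$$N_A(t)\ \le\ C_l\,(d/\sigma)^l\,\mu\,(\ln\mu)^{2l-2}\ W_A(t),$$
*where $C_l$ depends only on $l$.*

*Proof.* Combine Theorems 9 and 11. ∎

No condition number or coefficient size appears. The minimizers may be degenerate or form a continuum, and the feasible set may be singular or empty.

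### C. Vanishing Tolerance

The exceptional frames in Theorem 11 may depend on $t$. We now remove that dependence. In this subsection, implied constants may depend on the problem and the frame, but not on $\epsilon$.

**Theorem 13.** *Let (P) be feasible, and put $t=p^*-\epsilon$. For almost every frame, $\Lambda(t)=O(W_A(t))$ as $\epsilon\to0$. For these frames, PCBA at level $t$ holds $O(W_A(t))$ items and has work $O(W_A(t)\log(1/\epsilon))$.*

We next treat PCBA with its own cut-off $p_{\rm up}$, which uses no knowledge of $p^*$. Recall that the linear independence constraint qualification (LICQ) requires the active constraint gradients to be linearly independent.

**Theorem 14.** *Let (P) be feasible, and suppose that one of the following holds:*

*(a) at every global minimizer, LICQ holds and $\nabla p\neq0$; or*

*(b) at every global minimizer, no constraint is active and $\nabla^2p$ is not the zero matrix.*

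*Then for every frame, as $\epsilon\to0$, PCBA with tolerance $\epsilon$ stops within $O(\log(1/\epsilon))$ iterations and holds $O(\Lambda(p^*-2\epsilon))$ items. For almost every frame, its work is $O(W_A(p^*-2\epsilon)\log(1/\epsilon))$.*

Neither case requires isolated minimizers or a positive definite Hessian. On these problems, in almost every frame, no method covered by Remark 7 improves on the work of PCBA by more than a logarithmic factor.

The lower bound also gives explicit rates.

**Corollary 15.** *Suppose that at some global minimizer $x^*$, exactly $k<l$ constraints are active, LICQ holds, and $\nabla p(x^*)\ne0$. Then for almost every frame,*
$$W_A(p^*-\epsilon)=\Omega\big(\epsilon^{-(l-k)/2}\big).$$

*Proof.* Near $x^*$, the active constraints vanish on a feasible manifold $\mathcal M$ of dimension $l-k$. Since $x^*$ minimizes $p$ on $\mathcal M$, we have $p(x)-p^*=O(\|x-x^*\|^2)$ there.

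The $\epsilon$-neighborhood of $\mathcal M\cap\mathcal B_{\sqrt\epsilon}(x^*)$ has volume $\Omega(\epsilon^{k+(l-k)/2})$. On it, the inactive constraints are negative. The active constraints and $f_0$ are $O(\epsilon)$ in absolute value and have gradients bounded away from zero, so each has a real zero within $O(\epsilon)$. The neighborhood therefore lies in $T_{p^*-\epsilon}(C\epsilon)$ for some $C$. Apply Theorem 13. ∎

This exponent agrees with cluster estimates for boxes of a common width [8], [9]. Here it holds for all box shapes and degrees. The proof of the constant memory bound in [1, Theorem 18] uses linear growth of the cost in feasible directions, and that requirement cannot be dropped. For example, minimize $x_1$ over the ball with $l\ge2$. In almost every frame, no subdivision rule without degree elevation can finish in $O(\log(1/\epsilon))$ rounds with boundedly many boxes per round.

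### D. Summary

Up to the stated factors, $\Lambda(t)$ bounds the memory of fixed-level PCBA from above in every frame, and bounds all certificates from below in most frames. Next, we show which losses in this comparison are necessary.

## V. Examples

In this section $d=2$, the dimension $l\ge2$ is fixed, and every problem includes the ball constraint. Recall that if a cube has a nonpositive coefficient for some polynomial, then so do all its ancestors.

### A. The Perturbation Is Necessary

Let $p=(x_1-\frac1{24})^2$, $A=I$, and $t=-\epsilon$. Cut $\mathbf u$ at $x_1=\frac1{24}$. On a piece of width $w$, the coefficients of $p+\epsilon$ take only the values $\epsilon$ and $\epsilon+w^2$. Hence $W_I(t)\le2$.

For $h=2^{-n}$ with $n\ge3$, the point $\frac1{24}$ divides its grid interval in the ratio $1:2$ or $2:1$. The middle coefficient on that interval is $\epsilon-\frac29h^2$. So while $h^2\ge\frac92\epsilon$, PCBA keeps every cube containing a minimizer. Thus $N_I(t)=\Omega(\epsilon^{-(l-1)/2})$.

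### B. The Logarithm Is Necessary

Minimize $x_1$ subject to $\langle s,x\rangle\le0$ for all $s\in\{\pm1\}^l$. The only feasible point is $0$. Take any frame, $0<\epsilon<1$, and $t=-\epsilon$.

Let $c=\epsilon/(2\sqrt l)$. The polynomial $f_0\circ A$ is positive on $[-c,c]^l$. On the orthant with sign vector $s$, we have $\langle s,Ay\rangle\ge\frac12\|y\|_1$, because $s_j\langle s,a_j\rangle\ge1-\sigma\sqrt l\ge\frac12$. This constraint is therefore positive on each of the $l$ boxes cut from that orthant of $\mathbf u$ by $|y_j|\ge c$. The coefficients of an affine function are its vertex values, so $W_A(t)\le1+l2^l$.

The cube $[-h,0]^l$ contains the feasible point, and also the point $-he_1$, where the cost is at most $-h/2$. PCBA at level $t$ keeps this cube while $h\ge2\epsilon$. Its work is thus $\Omega(\log(1/\epsilon))$, and the work bound in Theorem 13 is tight.

### C. The Number of Constraints Matters

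Let $Q$ be a large integer, and let $\mathcal V$ be a $1/(Q\sqrt l)$-net of the unit sphere with $O(Q^{l-1})$ points. Take $p=0$, $t=1$, and
$$g_{\nu,k}(x)=9Q^{-2}-(\langle\nu,x\rangle-k/Q)^2,\qquad\nu\in\mathcal V,\quad k=-Q,\dots,Q.$$
Then $\alpha=O(Q^l)$.

Given any frame, choose a unit vector $\nu_A$ orthogonal to $a_2,\dots,a_l$, and let $\nu\in\mathcal V$ be nearest to it. On $\mathbf u$, the function $\langle\nu,Ay\rangle$ is within $3/(4Q)$ of $\langle\nu_A,a_1\rangle y_1$. Cut $\mathbf u$ into $Q$ equal slabs in the first direction. On each slab, some $k$ satisfies
$$|\langle\nu,Ay\rangle-k/Q|\le\tfrac3{4Q}+\tfrac3{4Q}+\tfrac1{2Q}=\tfrac2Q.$$
There $g_{\nu,k}\circ A$ is a product of two positive affine functions, so its patch of multi-degree $(2,\dots,2)$ is positive. Hence the problem is infeasible and $W_A(t)\le Q$.

On a cube of side $h\ge12/Q$, every $\langle\nu,Ay\rangle$ varies by at least $h/2\ge6/Q$. No $g_{\nu,k}\circ A$ is then positive throughout the cube. PCBA keeps all such cubes that meet $\{\|Ay\|\le\frac18\}$, so $N_A(t)=\Omega(Q^l)$. In every frame,
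$$N_A(t)/W_A(t)=\Omega(\alpha^{1-1/l}).$$

## VI. Conclusion

After a small random change of variables, midpoint bisection certifies a given level almost as efficiently as any choice of boxes and degrees, on each individual POP. In almost every frame, saving more than a logarithmic factor requires a different kind of certificate, such as one that combines constraints or uses cells other than boxes.

Our constants are large, so the results concern growth rates and leave room for useful constant-factor gains. The lower bound counts what a competitor generates, not what it stores at one time. The best dependence on the number of constraints lies between $\alpha^{1-1/l}$ and $\alpha(\log\alpha)^{2l-2}$, and we leave this gap open.

## Appendix: Proofs

### A. Lemma 4 (Zero-Free Discs)

*Proof.* Replacing $d$ by $\min(d,D)$ only strengthens the claim, so assume $1\le d\le D$. We may also assume $\delta>0$. Let $\phi(z)=q(y+\delta z)/q(y)$. This is a positive combination of products
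$$\pi(z)=\prod_{k=1}^D(1+\gamma_kz),\qquad\gamma_k\in[-1,1].$$
For real $|s|\le\frac12$, every factor of $\pi(s)$ is at least $\frac12$. Hence $(\ln\pi)''(s)\ge-4D$, and $|\pi(s+\mathrm iu)|\le\pi(s)e^{2Du^2}$ for real $u$. Each $e^{2Ds^2}\pi(s)$ is log-convex, and sums of log-convex functions are log-convex. With $\psi=\ln\phi$, we obtain
$$\psi''(s)\ge-4D,\qquad|\phi(s+\mathrm iu)|\le\phi(s)e^{2Du^2}.\tag{1}$$

We claim that $|\psi'(s)|\le16\sqrt{dD}$ for $|s|\le\frac14$. By reflection it suffices to bound $\psi'$ from above. Let $\lambda=\frac14\sqrt{d/D}$ and $b=\psi'(s)-\sqrt{dD}$. If $b\le0$, we are done. Otherwise, (1) gives $\psi'\ge b>0$ on $[s,s+\lambda]$, so $\phi$ increases there and
$$e^{b\lambda/2}\phi(s+\lambda/2)\le\phi(s+\lambda)\le6^d\phi(s+\lambda/2).$$
The second inequality is Chebyshev's: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+2\sqrt2)^d$ at the point $3$. Thus $b\le8\ln6\,\sqrt{dD}<15\sqrt{dD}$, which proves the claim.

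Let $R=1/(32\sqrt{dD})$. The claim and (1) give $|\phi|\le e^{1/2+1/512}<2$ on $|z|\le R$. Since $\phi(0)=1$, Schwarz's lemma gives $|\phi(z)-1|\le3|z|/R$. So $\phi$ has no zero with $|z|<1/(96\sqrt{dD})$. ∎

### B. Lemma 10 (Zeros on a Random Line)

*Proof.* We use the Brudnyi–Ganzburg inequality [18]. Let $K\subset\mathbb R^l$ be a convex body, and let a measurable set $E\subset K$ occupy a fraction $\theta>0$ of its volume. Then every real polynomial $s$ of degree at most $m$ satisfies $\sup_K|s|\le(4l/\theta)^m\sup_E|s|$.

Let $K=\mathcal B_\sigma(v_0)$ be the given ball and $E=\{v\in K:\rho(v)>\tau\}$. Assume its volume fraction $\theta$ is positive. Near $w=0$, expand
$$\ln\frac{f(x+w)}{f(x)}=\sum_{m\ge1}s_m(w),$$
with $s_m$ real and homogeneous of degree $m$. If $\zeta_k$ are the zeros of $z\mapsto f(x+zv)$, then $s_m(v)=-\frac1m\sum_k\zeta_k^{-m}$. So $|s_m|\le(\deg f)\tau^{-m}$ on $E$, and
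$$\sup_K|s_m|\le(\deg f)\left(\frac{4l}{\theta\tau}\right)^m.\tag{2}$$

Choose $w\in\mathbb C^l$ with $\|w\|\le r$ and $f(x+w)=0$. The real curve
$$v(\varphi)=v_0+\frac{\sigma}{2r}\big(e^{\mathrm i\varphi}w+e^{-\mathrm i\varphi}\overline w\big)$$
lies in $K$. By homogeneity, the coefficient of $e^{\mathrm im\varphi}$ in $s_m(v(\varphi))$ is $(\sigma/2r)^ms_m(w)$. A Fourier coefficient is bounded by the supremum of the function, so (2) gives
$$|s_m(w)|\le(\deg f)\left(\frac{8lr}{\sigma\theta\tau}\right)^m.$$

If $\theta>8lr/(\sigma\tau)$, then $\sum_ms_m(w)z^m$ converges on a disc of radius greater than $1$. Its exponential equals $f(x+zw)/f(x)$ near $0$, and hence on the whole disc. This contradicts $f(x+w)=0$. ∎

### C. Theorem 11 (Lower Bound)

*Proof.* Let $M\ge1$, $L=1+\ln M$, and $\kappa=8l/\sigma$. Take $0<r\le1/10$, a point $x\in T_t(r)$, and an index $i$ with $f_i(x)>0$. Let $\rho_{ij}(x)$ be the least modulus of a zero of $z\mapsto f_i(x+za_j)$, and set
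$$K_{ij}(x)=\max\{1,\rho_{ij}(x)/(\kappa r)\}.$$
Call $x$ *good* if $\prod_jK_{ij}(x)\le M$ for every such $i$. Let $G_{A,t}(r)\subset T_t(r)$ be the set of good points. We study the event
$$\sup_{0<r\le1/10}r^{-l}\operatorname{vol}G_{A,t}(r)\ \ge\ \tfrac14(\Lambda(t)-1).\tag{3}$$

*Step 1 (The event is likely).* If $\Lambda(t)=1$, then (3) always holds. Otherwise, fix $r$ with $r^{-l}\operatorname{vol}T_t(r)\ge\frac12(\Lambda(t)-1)$. This choice does not depend on $A$.

For fixed $x$ and $i$, the variables $K_{i1}(x),\dots,K_{il}(x)$ are independent. Lemma 10 gives $\Pr[K_{ij}(x)>u]\le1/u$ for $u\ge1$. Their logarithms are thus stochastically dominated by independent exponential variables of mean one, and
$$\Pr\Big[\prod_jK_{ij}(x)>M\Big]\le\frac1M\sum_{m=0}^{l-1}\frac{(\ln M)^m}{m!}\le\frac{L^{l-1}}M.$$

Sum over $i$ and integrate over $x\in T_t(r)$. By Markov's inequality, at least half of the volume of $T_t(r)$ is good, except with probability at most
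$$\eta_M=2(\alpha+1)L^{l-1}/M.$$
So (3) has probability at least $1-\eta_M$.

*Step 2 (One box covers few good points).* Fix any frame and any $0<r\le1/10$. Let $\mathbf y$ be a certificate box with index $i$ and multi-degree $D$. Suppose $y\in\mathbf y$ and $x=Ay$ is good. Note that $f_i(x)>0$. Let $\delta_j$ be the distance from $y_j$ to the nearer endpoint of the $j$th side.

Restrict $f_i\circ A$ to the line through $y$ in direction $e_j$. Its Bernstein coefficients on that side are convex combinations of the entries of the patch, so they are positive. Lemma 4 gives
$$u_j:=\frac{\delta_j}{100\,\kappa r\sqrt{dD_j}}\le K_{ij}(x).$$
Therefore $\prod_j\max(1,u_j)\le M$.

Let $V_l(M)$ be the volume of the set of $u\in[0,\infty)^l$ satisfying this inequality. We have $V_1(M)=M$ and
$$V_l(M)=V_{l-1}(M)+\int_1^MV_{l-1}(M/u)\,du,$$
so $V_l(M)\le ML^{l-1}$ by induction. It follows that
$$\operatorname{vol}\big(G_{A,t}(r)\cap A\mathbf y\big)\le2^l\cdot2^l\cdot ML^{l-1}\prod_j100\,\kappa r\sqrt{dD_j},\tag{4}$$
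where one factor $2^l$ counts the corners of $\mathbf y$ and the other bounds $|\det A|$.

*Step 3 (Summation).* The sets $A\mathbf y$ cover $\mathcal B_{1/4}(0)$, and hence all good points. Sum (4) over a certificate and take the supremum over $r$. On the event (3), this gives
$$\Lambda(t)-1\le4(400\kappa d)^lML^{l-1}W_A(t).$$
Since $d^lW_A(t)\ge1$, the event (3) implies
$$\Lambda(t)\le5\,(3200\,ld/\sigma)^l\,ML^{l-1}\,W_A(t).\tag{5}$$

Finally, take $M=C\mu(\ln\mu)^{l-1}$ with $C\ge1$. Since $\mu\ge4$, we have $L\le(1+l+\ln C)\ln\mu$. Choose $C$, depending only on $l$, so that $C\ge(1+l+\ln C)^{l-1}$. Then $\eta_M\le\eta$, and (5) gives the theorem. ∎

### D. Theorem 13 (Almost Every Frame)

*Proof.* We use two published results. The volume of a semialgebraic family of bounded sets is a function of the parameters definable in the structure $\mathbb R_{\rm an,exp}$ [19]. That structure is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals [20].

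Fix an integer $M\ge1$. The sets $T_t(r)$ and $G_{A,t}(r)$ are described by first-order polynomial conditions, so they form semialgebraic families in $(A,t,r)$. Taking suprema preserves definability. Hence the set of pairs $(A,t)$ satisfying (3) is definable.

For each $A$, the indicator of (3) is therefore constant for all $t<p^*$ close enough to $p^*$. Apply dominated convergence along $t=p^*-1/n$. By Step 1 above, this eventual value is $1$ with probability at least $1-\eta_M$. Since $\eta_M\to0$ as $M\to\infty$, almost every frame satisfies (5), for some $M$, at all levels close to $p^*$. This proves $\Lambda(t)=O(W_A(t))$. The bound on the list follows from Theorem 9.

For the work, fix $A$. The function $\epsilon\mapsto\min_{y\in\mathbf u}\max_if_i(Ay)$ is positive and semialgebraic, so it is at least $\epsilon^k$ for some $k$ and all small $\epsilon$. On a cube of side $h$, the entries of each patch differ by $O(h)$, uniformly in $t$. The list is therefore empty after $O(\log(1/\epsilon))$ iterations. ∎

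### E. Theorem 14 (Adaptive Cut-Off)

*Proof.* Fix $A$. The hypotheses are preserved by the change of variables, so we write $p$ and $g_i$ for the polynomials of $(\mathrm P_A)$. Their set $Y^*$ of minimizers is compact and interior to $\mathbf u$. Put $m=1$ in case (a), $m=2$ in case (b), and $h=2^{-n}$. The lists do not depend on $\epsilon$, which only sets the stopping time. All estimates below hold for $n\ge n_0$, with $n_0$ and all constants independent of $\epsilon$.

*Step 1 ($p_{\rm up}\le p^*+O(h^m)$).* Fix $y^*\in Y^*$. In case (a), LICQ gives a vector $v$ with $\langle\nabla g_i(y^*),v\rangle\le-1$ for all active $i$. In case (b), let $v=0$. For a large enough constant $C$, a grid cube $\mathbf y$ containing $y^*+Chv$ is feasible and satisfies $\max B_p(\mathbf y)\le p^*+O(h^m)$.

If this cube is generated, the claim follows. Otherwise an ancestor was removed. That ancestor contains feasible points, so it was suboptimal, and $p_{\rm up}$ was already below $\max B_p(\mathbf y)$. The value $p_{\rm up}$ never increases, because the item attaining it is kept and its children are feasible with no larger upper bound.

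*Step 2 (The patches have width $\Omega(h^m)$).* Every point $y$ of an item in $\mathcal L_n$ satisfies $g_i(y)\le O(h)$ for all $i$ and $p(y)\le p^*+O(h)$. By compactness, the lists eventually lie in any given neighborhood of $Y^*$.

On a small such neighborhood, the $m$th derivative of $p$ has norm bounded below. Rescale an item to the unit cube and use equivalence of norms on polynomials of degree at most $d$, modulo constants. This gives
$$\omega(\mathbf y):=\max B_p(\mathbf y)-\min B_p(\mathbf y)\ge\max_{\mathbf y}p-\min_{\mathbf y}p\ge ch^m\tag{6}$$
for all $\mathbf y\in\mathcal L_n$, with $c>0$.

*Step 3 (The stopping time).* In case (b), a neighborhood of $Y^*$ is feasible, so $p_{\rm lo}\ge p^*-O(h^2)$.

In case (a), cover $Y^*$ by finitely many small balls centered at minimizers. On each doubled ball, a vector $v$ from Step 1 decreases the constraints active at the center at rate at least $\frac12$, and the other constraints are negative. Any point $y$ of a remaining item can therefore be made feasible by a move of length $O(h)$. Hence $p(y)\ge p^*-O(h)$, and $p_{\rm lo}\ge p^*-O(h)$.

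In both cases $p_{\rm up}-p_{\rm lo}=O(h^m)$. PCBA thus stops within $O(\log(1/\epsilon))$ iterations, and every executed iteration $n>n_0$ satisfies
$$\epsilon=O(h^m).\tag{7}$$

*Step 4 (The list lies in a tube).* Let $t=p^*-2\epsilon$. Take $y\in\mathbf y\in\mathcal L_n$ in an executed iteration $n>n_0$. Then
$$f_0(y)\le\omega(\mathbf y)+(p_{\rm up}-p^*)+2\epsilon=O(\omega(\mathbf y)),\tag{8}$$
where the inequality holds because $\mathbf y$ is not suboptimal, and the last estimate follows from Step 1, (6), and (7).

Suppose $f_0(y)>0$, and let $R$ be the distance from $y$ to the complex zeros of $f_0$. Factoring $f_0$ on complex lines through $y$ gives
$$|f_0(y+w)-f_0(y)|\le f_0(y)\big((1+\|w\|/R)^d-1\big).$$
By Lemma 3,
$$\omega(\mathbf y)\le2f_0(y)\big((1+\sqrt l\,h/R)^d-1\big).$$
Together with (8), this forces $R=O(h)$. Every constraint that is positive at $y$ also has a zero within $O(h)$, as in the proof of Theorem 9.

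Therefore $A\mathbf y\subset T_t(C'h)$ for a constant $C'$. Comparing volumes gives $|\mathcal L_n|=O(\Lambda(t))$ once $C'h\le1/10$. The finitely many earlier lists have bounded length, and $\Lambda(t)\ge1$. The last assertion of the theorem now follows from Theorem 13. ∎
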